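# The Price of Gradient-Only Communication in Federated Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression-based designs for federated contextual bandits (FCB), such as FedIGW, exchange model vectors and aggregated gradients in place of covariance matrices. For $d$-dimensional linear rewards, a fixed number of arms and $N$ interactions, the known guarantee spends $\tilde O(\sqrt N)$ gradient rounds to reach regret $\tilde O(\sqrt{dN})$. This work asks what regret is possible with $R$ rounds, and answers up to constant factors in two settings. With unit-norm features and parameter, the minimax regret is $\Theta(\sqrt{dN}+N/R^{3/2})$ for $\log N\le R\lesssim d\le\sqrt N$. If regression on uniformly drawn arms has condition number $\kappa$, it is $\Theta(\sqrt{dN}+(\kappa dN^2/R^2)^{1/3})$ for $\sqrt\kappa\log N\lesssim R\lesssim\sqrt d$ and large $N$. Hence a high-dimensional problem that supervised federated learning solves in $O(\log N)$ rounds can need order $(N/d)^{1/4}$ rounds as a bandit. The lower bounds allow any loss, any server-side optimizer and any exploration rule based on model predictions.

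## 1 Introduction

Federated learning (FL) repeats one basic operation: the server broadcasts a model and receives an aggregated update. Its cost is usually measured by the number of these rounds. Most work on FCB uses a different interface, in which agents send covariance matrices or sketches of them (Wang et al., 2020; He et al., 2022; Yang et al., 2026).

Shi et al. (2024) proposed FedIGW to bring the FL interface to FCB. Their agents explore by inverse gap weighting (IGW) on a reward model that a standard FL protocol fits. With $M$ agents, $T$ steps, $K$ arms and $N=MT$, they obtain regret $\tilde O(\sqrt{KdN})$ for linear rewards from $\tilde O(\sqrt N)$ rounds of accelerated gradient descent (AGD). Their other round bounds take the condition number of each FL problem as given.

A bandit algorithm, however, chooses its own data, and so it chooses the curvature of its FL problems. It also needs only good decisions, which might be cheaper than an accurate minimizer. Optimization theory therefore does not settle the following question.

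> *What is the smallest regret that a federation can achieve with $R$ gradient rounds?*

Our answers are listed in Table 1 and summarized below.

- **The optimal number of rounds for bounded norms.** Under the norm assumptions of Shi et al., $\tilde\Theta(\min\{d,(N/d)^{1/3}\})$ rounds are necessary and sufficient for near-optimal regret when $d\le\sqrt N$. This is at most $\tilde O(N^{1/4})$.

- **A barrier that supervised FL does not have.** A constant condition number under uniform exploration does not prevent a polynomial number of rounds. Well-conditioned data can be available only on arms that are costly to pull.

- **An optimal exchange of exploration for rounds.** With too few rounds, an optimal design for the well-conditioned case explores more than FedIGW, stops training early and then plays greedily.

**Table 1.** Results for fixed $K$. The parameter ranges are in Corollary 5.4.

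| Reference | Setting | Regret with $R$ rounds | Rounds for regret $\approx\sqrt{dN}$ |
|---|---|---|---|
| Shi et al. (2024) | Unit norms | – | $\tilde O(\sqrt N)$ |
| This work | Unit norms | $\Theta(\sqrt{dN}+N/R^{3/2})$ | $\tilde\Theta(\min\{d,(N/d)^{1/3}\})$ |
| This work | Condition number $\kappa$ | $\Theta(\sqrt{dN}+(\kappa dN^2/R^2)^{1/3})$ | $\Theta(\sqrt\kappa\,(N/d)^{1/4})$ |

**Key related works.** Agarwal et al. (2023) study regression-based FCB empirically. Li and Wang (2022) use distributed AGD for generalized linear bandits, but also exchange covariance matrices. With unrestricted messages, $O(\log\log N)$ policy updates suffice for stochastic contexts (Ruan et al., 2021), so our lower bounds do not come from limited adaptivity. Amani et al. (2023) bound the communication needed in terms of transmitted information. We know of no earlier regret lower bound in terms of gradient rounds. Appendix B credits the optimization results and techniques that we use.

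## 2 Federated Contextual Bandits

### 2.1 Problem Formulation

**Agents.** There are $M$ synchronous agents and $T$ steps, with $N=MT\ge3$. At each step, agent $m$ draws a fresh context $x$ and reward vector $r$ from her own distribution. She pulls one of $K$ arms and observes its reward. A context specifies features $\phi(x,a)\in\mathbb R^d$, and

$$\mathbb E[r(a)\mid x]=f^*(x,a)=\langle\omega^*,\phi(x,a)\rangle\in[0,1],\qquad \operatorname{Var}(r(a)\mid x)\le1 .$$

Let $\Delta(x,a)=\max_bf^*(x,b)-f^*(x,a)$. The regret $\mathrm{Reg}$ is the expected sum of $\Delta$ over all $N$ interactions. We write $\bar{\mathcal D}$ for the average of the agents' context distributions, $\|v\|_A^2=v^\top Av$, and $C$ for a sufficiently large constant.

**Instance classes.** We consider two classes.

- $\mathcal U$ consists of the instances with $\|\phi\|\le1$ and $\|\omega^*\|\le1$. This is the normalization of Shi et al.
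- $\mathcal C_\kappa$ consists of the instances with $\|\phi\|^2\le Kd$ and
$$\kappa^{-1}I\preceq\mathbb E_{x\sim\bar{\mathcal D}}\Big[\frac1K\sum_a\phi(x,a)\phi(x,a)^\top\Big]\preceq I .$$

### 2.2 Gradient Rounds

If a loss depends on a linear model through its predictions, its gradient is a weighted sum of features. This motivates the following definition. Number the interactions $i=1,\dots,N$ in time order.

**Definition 2.1 ($R$-round design).** The *view* consists of a random seed, all past actions and rewards, all vectors exchanged so far, and the predictions $\langle v,\phi(x_i,a)\rangle$ of every broadcast vector $v$ on every arm of every context seen so far, including the current one. Each action is a function of the view. At most $R$ times, at moments between interactions chosen from the view, the server performs a *round*:

1. It broadcasts a vector $v\in\mathbb R^d$ chosen from the view.
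2. It chooses coefficients $g_{i,a}$ for the completed interactions from the updated view, and receives $\sum_{i,a}g_{i,a}\phi(x_i,a)$.

The definition covers arbitrary losses, importance weights and client sampling. It covers momentum, adaptive and quasi-Newton updates at the server. It also covers IGW, softmax and any other rule based on the predictions of past models. In particular, it includes the AGD version of FedIGW.

Sharing all scalars for free only strengthens the lower bounds, and our algorithms do not use it. The server sees only the aggregated vector, and multiple local steps within a round are not covered (see Appendix A).

## 3 Budgeted FedIGW: Trading Exploration for Rounds

The design takes a first epoch length $E_1$, a number of learning epochs $\ell$, and learning rates $\gamma_1=0,\gamma_2,\dots,\gamma_\ell$. Epoch $l$ lasts $2^{l-1}E_1$ steps and contains $n_l=2^{l-1}ME_1$ interactions. Set $\omega_1=0$. Play ends whenever the horizon is reached.

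**CB: inverse gap weighting.** Let $\hat f_l$ be $\langle\omega_l,\phi\rangle$ clipped to $[0,1]$, and set

$$\hat\Delta_l(x,a)=\max_b\hat f_l(x,b)-\hat f_l(x,a),\qquad q_l(a\mid x)=\frac1{K+\gamma_l\hat\Delta_l(x,a)} .$$

The policy $p_l$ gives each arm probability $q_l(a\mid x)$ and adds the remaining mass to one greedy arm.

**FL: weighted least squares.** After epoch $l$, an FL routine computes $\omega_{l+1}$ from the loss

$$\hat{\mathcal L}_l(\omega)=\frac1{2n_l}\sum_{i\text{ in epoch }l}w_i\big(\langle\omega,\phi(x_i,a_i)\rangle-r_i\big)^2,\qquad w_i=\frac{q_l(a_i\mid x_i)}{p_l(a_i\mid x_i)}\le1 .$$

One further round broadcasts $\omega_{l+1}$.

**Commitment.** After epoch $\ell$, all agents play greedily with respect to $\hat f_{\ell+1}$.

Let $\hat\Sigma_l$ be the Hessian of $\hat{\mathcal L}_l$. Given the earlier epochs, its mean is $\Sigma_l=\mathbb E_{x\sim\bar{\mathcal D}}\sum_aq_l(a\mid x)\phi\phi^\top$. On $\mathcal C_\kappa$,

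$$\mu_lI\preceq\Sigma_l\preceq I,\qquad\mu_l:=\frac1{\kappa(1+\gamma_l/K)} .\tag{1}$$

A larger $\gamma_l$ thus saves exploration but can make the FL problem harder.

## 4 Theoretical Guarantees: Regret under a Round Budget

### 4.1 A General Guarantee

**Theorem 4.1.** Let $\bar d>0$ and $0<\gamma_l\le\sqrt{Kn_l/\bar d}$ for $l\ge2$. Suppose that, for an event $\mathcal G$ of probability at least $1-1/N$, every FL call satisfies

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\omega_{l+1}-\omega^*\|_{\Sigma_l}^2\big]\le36\,\bar d/n_l .\tag{2}$$

Then

$$\mathrm{Reg}=O\Big(n_1+\sum_{l=2}^{\ell}\frac{Kn_l}{\gamma_l}+N\sqrt{K\bar d/n_\ell}\Big).$$

### 4.2 Two Concrete FL Choices

**Corollary 4.2 (Unit norms).** For every $R\ge1$, Budgeted FedIGW with conjugate gradients can be tuned to use at most $R$ rounds and achieve, on $\mathcal U$,

$$\mathrm{Reg}=O\Big(M+\sqrt{K(d+\log N)N}+\sqrt K\,N/R^{3/2}\Big).$$

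The last term can be dropped if $R\ge(d+2)\log_2(2N)$.

For the second class, define

$$\Gamma:=(\kappa KdN^2/R^2)^{1/3}.$$

**Corollary 4.3 (Condition number $\kappa$).** For $R\ge C\sqrt\kappa\log N$, Budgeted FedIGW with warm-started AGD can be tuned to use at most $R$ rounds and achieve, on $\mathcal C_\kappa$,

$$\mathrm{Reg}=O\big(M+\kappa^2Kd\log^2N+\sqrt{KdN}+\Gamma\big).$$

The tunings and proofs are in Appendix C.

## 5 Lower Bounds: The Limits of Gradient Aggregation

**Theorem 5.1.** Let $K\ge2$, $R\ge\log N$ and $d\ge CR$. Every $R$-round design has regret $\Omega(N/R^{3/2})$ on some instance in $\mathcal U$.

**Theorem 5.2.** Let $K\ge3$, $\kappa\ge8$, $d\ge C\max\{R^2,\log N\}$ and $Cd\log N\le\Gamma\le N/\sqrt{C\log N}$. Every $R$-round design has regret $\Omega(\Gamma)$ on some instance in $\mathcal C_\kappa$.

The instance for Theorem 5.2 has two nearly tied arms with ill-conditioned features. Its other arms, the *probes*, have isotropic features and clearly lower rewards. After $n$ probes, a parameter error of squared norm about $\kappa d/n$ remains. We place this error in directions where the tied arms have curvature about $K/R^2$, and show that $R$ rounds cannot remove it. A design then pays either order $n$ for probes or order $N\sqrt{\kappa Kd/n}/R$ for wrong choices. The two costs balance at $n=\Gamma$.

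The statistical term is standard.

**Lemma 5.3.** Let $K\ge2$ and $2\le d\le N$. Every algorithm has regret $\Omega(\sqrt{dN})$ on some instance in $\mathcal C_1\subseteq\mathcal C_\kappa$. The same holds for $\mathcal U$ if $d\le\sqrt N$.

**Corollary 5.4 (Minimax regret).** Fix $K\ge3$, let constants depend on $K$, and let $M\le dT$.

1. If $d\le\sqrt N$ and $\log N\le R\le d/C$, the minimax regret of $R$-round designs on $\mathcal U$ is
$$\Theta\big(\sqrt{dN}+N/R^{3/2}\big).$$
2. If $\kappa\ge8$, $N\ge d(C\kappa\log N)^4$ and $C\sqrt\kappa\log N\le R\le\sqrt d/C$, their minimax regret on $\mathcal C_\kappa$ is
$$\Theta\big(\sqrt{dN}+(\kappa dN^2/R^2)^{1/3}\big).$$

Part 1 and the last sentence of Corollary 4.2 give the round count for $\mathcal U$ in Table 1. The two terms in part 2 meet at $R=\sqrt\kappa(N/d)^{1/4}$, which lies in the stated range when $d^3\ge C^4\kappa^2N$.

**Remark 5.5 (Separation from supervised FL).** The first epoch in the proof of Corollary 4.3 is a supervised problem with uniformly drawn arms. There, $O(\sqrt\kappa\log N)$ rounds give excess risk $O(d/n_1)$. For constant $\kappa$, the polynomial number of rounds therefore arises entirely from having to keep regret small while collecting the data.

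## 6 Conclusions

We determined how regret depends on the number of gradient rounds for two classes of linear FCB problems. For bounded norms, the earlier $\tilde O(\sqrt N)$ rounds fall to at most $\tilde O(N^{1/4})$. For well-conditioned problems, low regret can force ill-conditioned data, and no choice of loss, server optimizer or prediction-based exploration rule avoids the resulting cost.

## References

- Abe and Long (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Agarwal, McMahan and Xu (2023). An empirical evaluation of federated contextual bandit algorithms. arXiv:2303.10218.
- Amani, Lattimore, György and Yang (2023). Distributed contextual linear bandits with minimax optimal communication cost. *ICML*.
- Axelsson and Lindskog (1986). On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*
- Bakshi and Narayanan (2023). Krylov methods are (nearly) optimal for low-rank approximation. *FOCS*.
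- Bayati and Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*.
- Beck and Teboulle (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*
- Braverman, Hazan, Simchowitz and Woodworth (2020). The gradient complexity of linear regression. *COLT*.
- Celentano, Montanari and Wu (2020). The estimation error of general first order methods. *COLT*.
- Chewi, de Dios Pont, Li, Lu and Narayanan (2023). Query lower bounds for log-concave sampling. *FOCS*.
- Davidson and Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- He, Wang, Min and Gu (2022). A simple and provably efficient algorithm for asynchronous federated contextual linear bandits. *NeurIPS*.
- Kornowski and Shamir (2025). The oracle complexity of simplex-based matrix games. *COLT*.
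- Li and Wang (2022). Communication efficient federated learning for generalized linear bandits. *NeurIPS*.
- Liu, Zhao, Xu, Yue and Fang (2023). Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv preprint.
- Nesterov (2004). *Introductory Lectures on Convex Optimization*.
- Qin and Zhang (2026). Taming the monster every context. arXiv:2602.09456.
- Rangan, Schniter and Fletcher (2019). Vector approximate message passing. *IEEE Trans. Inf. Theory*.
- Ruan, Yang and Zhou (2021). Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*.
- Sankar, Spielman and Teng (2006). Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*
- Shi, Zhou, Yang and Shen (2024). Harnessing the power of federated learning in federated contextual bandits. *TMLR*. arXiv:2312.16341.
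- Simchi-Levi and Xu (2022). Bypassing the monster. *Math. Oper. Res.*
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Wang, Hu, Chen and Wang (2020). Distributed bandit learning: near-optimal regret with efficient communication. *ICLR*.
- Yang, Xie, Liu and Lian (2026). Scaling federated linear contextual bandits via sketching. arXiv:2605.00500.

## A Limitations and Future Works

- **Local steps.** The lower bounds do not cover multiple local steps. Such an extension must restrict $M$ and $T$, since a single agent can solve her problem without communicating.
- **Intermediate budgets.** For $\mathcal C_\kappa$, we have no matching lower bound when $\sqrt d\ll R\ll d$.
- **Arms and noise.** The term $\Gamma$ is matched in $K$, but the other terms are matched only for fixed $K$. The upper bounds cover rewards in $[0,1]$, while the hard instances have Gaussian reward noise.

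## B Additional Related Works

- **Bandits.** IGW is due to Abe and Long (1999), and its use with offline regression to Simchi-Levi and Xu (2022). Theorem 4.1 adapts the latter analysis. Like Qin and Zhang (2026), it argues one context at a time.
- **Optimization.** Removing large eigenvalues in the analysis of conjugate gradients is classical (Axelsson and Lindskog, 1986). Cube-root complexities for quadratics of bounded trace appear in Liu et al. (2023), and the related exponent $2/3$ for matrix games in Kornowski and Shamir (2025). What is new in Theorem 5.1 is that no bandit design can bypass this rate.
- **Query lower bounds.** Definition 2.1 is a bandit version of two-sided matrix-vector access (Celentano et al., 2020; Kornowski and Shamir, 2025). We use the Wishart conditioning of Braverman et al. (2020) and a variant of the tridiagonal quadratic of Nesterov (2004). Confining adaptive queries to a block Krylov space with large eigenspaces follows ideas of Chewi et al. (2023) and Bakshi and Narayanan (2023).

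## C Proofs for Section 4

We may assume $n_1<N$. Otherwise no FL call is made and the regret is at most $\min\{n_1,N\}$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. If independent positive semidefinite $d\times d$ matrices have norm at most $B$ and their means sum to $I$, then their sum lies between $I/2$ and $3I/2$ except with probability $2de^{-1/(10B)}$. In both applications $B\le1/(40\log N)$ and $d\le N$. The bound then holds in all epochs with probability at least $1-1/N$.

### C.1 Proof of Theorem 4.1

Fix a context and omit it from the notation. Define

$$e_l=\sum_aq_l(a)\big(\hat f_{l+1}(a)-f^*(a)\big)^2,\qquad\eta_l=\gamma_le_l+\sqrt{b_le_l},$$

where $b_1=K$ and $b_{l+1}=K+2\gamma_{l+1}\eta_l$. We claim that, for every arm,

$$1/q_l(a)\le b_l+2\gamma_l\Delta(a),\qquad|\hat\Delta_{l+1}(a)-\Delta(a)|\le\Delta(a)/2+2\eta_l .\tag{3}$$

The first inequality holds for $l=1$. If it holds for $l$, then

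$$|\hat f_{l+1}(a)-f^*(a)|\le\sqrt{e_l\big(b_l+2\gamma_l\Delta(a)\big)}\le\eta_l+\Delta(a)/2 .$$

Hence $|\max\hat f_{l+1}-\max f^*|\le\eta_l$, which gives the second inequality for $l$. That inequality gives the first one for $l+1$.

Let a bar denote $\mathbb E[\mathbf 1_{\mathcal G}\,\cdot\,]$, with the context drawn independently from $\bar{\mathcal D}$. Clipping does not increase errors, so (2) gives $\bar e_l\le36\bar d/n_l$. Both $\gamma_l^2\bar e_l$ and $\gamma_{l+1}^2\bar e_l$ are therefore at most $72K$. By Cauchy–Schwarz,

$$\bar b_{l+1}\le145K+2\sqrt{72K\bar b_l}.$$

Induction gives $\bar b_l\le576K$, and so $\bar\eta_l\le180\sqrt{K\bar d/n_l}$.

By (3), $\Delta\le2\hat\Delta_{l+1}+4\eta_l$. The regret of $p_{l+1}$ on the context is thus at most $2K/\gamma_{l+1}+4\eta_l$, and that of the final greedy policy is at most $4\eta_\ell$. Sum over interactions, using $\sqrt{K\bar d/n_l}\le\sqrt2K/\gamma_{l+1}$. The first epoch adds at most $n_1$, and the complement of $\mathcal G$ adds at most $1$. ∎

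### C.2 Proof of Corollary 4.2

Set $\bar d=\max\{d,\ 80\log N,\ N(30/R)^3\}$, $E_1=\lceil\bar d/M\rceil$, and $\gamma_l=\sqrt{Kn_l/\bar d}$ for $l\ge2$. Let $\ell$ be minimal with $n_\ell\ge N$.

In epoch $l$, put $\lambda=\bar d/n_l\le1$, $k=\lceil\lambda^{-1/3}\rceil$ and $H=\hat\Sigma_l+\lambda I$. Run $2k$ conjugate gradient steps from $0$ on $\hat{\mathcal L}_l(\omega)+\lambda\|\omega\|^2/2$. Let $\bar\omega$ be the minimizer of this objective.

*Statistical error.* We have $\bar\omega-\omega^*=H^{-1}(\zeta-\lambda\omega^*)$, where

$$\zeta=\frac1{n_l}\sum_iw_i\big(r_i-f^*(x_i,a_i)\big)\phi(x_i,a_i).$$

Given the past and the epoch's contexts and actions, $\zeta$ is centered. Its covariance is at most $\hat\Sigma_l/n_l$, because $w_i\le1$. Hence $\mathbb E\|\bar\omega-\omega^*\|_H^2\le d/n_l+\lambda\le2\lambda$.

*Optimization error.* Conjugate gradients guarantee $\|\omega_{l+1}-\bar\omega\|_H\le\|p(H)\bar\omega\|_H$ for every polynomial $p$ of degree at most $2k$ with $p(0)=1$. Since $\operatorname{tr}\hat\Sigma_l\le1$, at most $k$ eigenvalues $h_j$ of $H$ exceed $\Lambda=1/k+\lambda$. Take $p(h)=p_0(h)\prod_j(1-h/h_j)$, where $p_0$ is the polynomial of degree $k$ with

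$$p_0(\Lambda\sin^2t)=\frac{\sin((2k+1)t)}{(2k+1)\sin t}.$$

On the spectrum of $H$ we have $hp(h)^2\le\Lambda/(2k+1)^2\le\lambda$. Therefore

$$\|\omega_{l+1}-\bar\omega\|_H\le\sqrt\lambda\|\bar\omega\|\le\sqrt\lambda+\|\bar\omega-\omega^*\|_H .$$

It follows that $\mathbb E\|\omega_{l+1}-\omega^*\|_H^2\le(1+2\sqrt2)^2\lambda\le15\lambda$.

*Conclusion.* Apply matrix Chernoff to the matrices $(w_i\phi\phi^\top+\lambda I)/n_l$, conjugated by $(\Sigma_l+\lambda I)^{-1/2}$, with $B=2/\bar d$. On the resulting event $\Sigma_l\preceq2H$, so (2) holds. Theorem 4.1 gives regret $O(M+\sqrt{K\bar dN})$, since $\min\{n_1,N\}\le M+\sqrt{\bar dN}$.

Epoch $l$ uses $2k+2\le6(n_l/\bar d)^{1/3}$ rounds, for a total of at most $30(N/\bar d)^{1/3}\le R$. Conjugate gradients also terminate exactly within $d$ steps. So if $R\ge(d+2)\log_2(2N)$, the third term of $\bar d$ can be omitted. ∎

### C.3 Proof of Corollary 4.3

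Set

$$E_1=\Big\lceil\frac{6400\kappa^2Kd\log^2N}M\Big\rceil,\qquad Q=\frac{(R/200)^2}\kappa,\qquad n^*=\min\{N,(Q^2KdN^2)^{1/3}\}.$$

Let $\ell$ be minimal with $n_\ell\ge n^*$. For $l\ge2$, let

$$\gamma_l=\min\big\{KQ\sqrt{n_l/n_\ell},\ \sqrt{Kn_l/d}\big\}.$$

A *pass* consists of $\rho_l=\lceil14/\sqrt{\mu_l}\rceil$ steps of AGD on $\hat{\mathcal L}_l$ with smoothness parameter $3/2$. Epoch 1 runs $\lceil\log N\rceil$ consecutive passes from $0$. Each later epoch runs one pass from $\omega_l$.

*Statistical error.* Let $\mathcal G_l$ be the event that $\Sigma_j/2\preceq\hat\Sigma_j\preceq3\Sigma_j/2$ for all $j\le l$. By (1), matrix Chernoff applies with

$$B=\frac{Kd}{n_l\mu_l}\le2\kappa\sqrt{Kd/n_l}\le\frac1{40\log N}.$$

On $\mathcal G_l$, let $\bar\omega$ minimize $\hat{\mathcal L}_l$. This event is determined by the past and by the epoch's contexts and actions. The calculation in C.2 with $\lambda=0$ therefore gives $\mathbb E[\mathbf 1_{\mathcal G_l}\|\bar\omega-\omega^*\|^2_{\Sigma_l}]\le2d/n_l$.

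*Optimization error.* On a convex $\beta$-smooth function, $\rho$ steps of AGD have suboptimality at most $2\beta\|\omega_{\rm in}-\bar\omega\|^2/\rho^2$ (Beck and Teboulle, 2009, Theorem 4.4). On $\mathcal G_l$, a pass thus satisfies

$$\|\omega_{\rm out}-\bar\omega\|_{\Sigma_l}\le\frac{\sqrt{12}}{\rho_l}\|\omega_{\rm in}-\bar\omega\|\le\frac{\sqrt{\mu_l}}4\|\omega_{\rm in}-\bar\omega\| .\tag{4}$$

Let $\epsilon_l^2=\mathbb E[\mathbf 1_{\mathcal G_l}\|\omega_{l+1}-\omega^*\|_{\Sigma_l}^2]$. In epoch 1, each pass divides the $\Sigma_1$-distance to $\bar\omega$ by at least four, and $\|\omega^*\|_{\Sigma_1}\le1$. Hence

$$\epsilon_1\le1/N+\tfrac54\sqrt{2d/n_1}\le3\sqrt{d/n_1}.$$

For $l\ge2$, (1) and $\mu_l\le\mu_{l-1}$ give

$$\sqrt{\mu_l}\|\omega_l-\bar\omega\|\le\|\omega_l-\omega^*\|_{\Sigma_{l-1}}+\|\bar\omega-\omega^*\|_{\Sigma_l}.$$

With (4), this yields $\epsilon_l\le\frac14\epsilon_{l-1}+\frac54\sqrt{2d/n_l}$. By induction $\epsilon_l\le3\sqrt{d/n_l}$, so (2) holds with $\bar d=d$.

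*Conclusion.* We have $n_\ell\ge n^*$, and $n_\ell<2n^*$ if $\ell\ge2$. Theorem 4.1 gives

$$\mathrm{Reg}=O\Big(n_1+\frac{n^*}Q+\sqrt{KdN}+N\sqrt{\frac{Kd}{n^*}}\Big)=O\Big(n_1+\sqrt{KdN}+\Big(\frac{KdN^2}Q\Big)^{1/3}\Big).$$

Finally, $\rho_1\le15\sqrt\kappa$, and $\rho_l\le15\sqrt\kappa(1+\sqrt Q\,2^{(l-\ell)/4})$ for $l\ge2$. The total number of rounds is at most $O(\sqrt\kappa\log N)+95\sqrt{\kappa Q}\le R$. ∎

## D Proofs for Section 5

### D.1 Supporting Lemmas

We use three standard estimates.

- The singular values of an $n\times k$ standard Gaussian matrix with $n\ge k$ lie between $\sqrt n-\sqrt k-t$ and $\sqrt n+\sqrt k+t$. Each side fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
- An $n\times n$ standard Gaussian matrix $G$ satisfies $\Pr(\|G^{-1}\|\ge t)\le2.35\sqrt n/t$ (Sankar et al., 2006).
- $\Pr(\chi_n^2>2n)\le e^{-n/8}$.

In both main constructions, all agents share one randomly chosen instance. A context consists of a centered Gaussian vector $x$ and possibly an independent Gaussian vector $\psi$. *Tied arms* have features $(c,\pm x)$ and means $1/2\pm X$, where $X$ is linear in $x$ and both signs occur. The features of *probes* depend only on $\psi$. First coordinates are known constants, so we drop them from the exchanged vectors.

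To meet the boundedness requirements, we *truncate*. A context in an exceptional set of probability at most $10^{-5}/N$ is replaced by $x=\psi=0$, with noiseless rewards. The Gaussian and truncated runs can be coupled to agree except with probability $10^{-5}$. After truncation, probes will have mean at most $3/8$.

Let $s^2=\operatorname{Var}X$. For a subspace $V$, let

$$s_V^2=s^2-\min_{v\in V}\operatorname{Var}(X-\langle v,x\rangle).$$

This is the variance of the conditional mean of $X$ given the predictions from $V$.

**Lemma D.1.** Let $V$ be the span of all broadcasts in the truncated run. Suppose that, with probability at least $\pi_0$, the instance is in the class, $s\ge s_0$, and $s_V^2\le0.95s^2$. Then some instance in the class has regret at least $\pi_0Ns_0/100$.

*Proof.* Let $V_i\subseteq V$ be the span of the broadcasts before interaction $i$. The stated event with $V_i$ in place of $V$ has probability at least $\pi_0$. It is determined by the instance and the history before $i$. Condition on such an instance and history.

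Draw a Gaussian context. Let $\varepsilon$ be the sign of the tied arm that the design would choose on it, or $0$ for a probe. Since $\varepsilon$ depends on $x$ only through predictions from $V_i$, we have $\mathbb E[\varepsilon X]\le\sqrt{2/\pi}\,s_{V_i}$.

Outside the exceptional set, the regret is at least $|X|-\varepsilon X$, which lies in $[0,2|X|]$. By Cauchy–Schwarz, the expected regret is at least

$$\sqrt{2/\pi}\,(s-s_{V_i})-2s\cdot10^{-5/2}\ge s/100 .$$

Sum over $i$ and average over the instance. ∎

### D.2 Proof of Theorem 5.1

We show that a design cannot distinguish the instance from one in which no good predictor exists.

**Lemma D.2.** Let $B$ be a standard Gaussian matrix with a fixed number (at least $L$) of columns and either $L$ or $L+j$ rows. Suppose an algorithm makes $q\le L/2$ adaptive queries $v\mapsto B^\top Bv$. The two laws of its transcript are within total variation distance $j\sqrt{q/(2L)}$.

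*Proof.* We may take the queries $v_1,\dots,v_q$ to be orthonormal. Let $L'$ be the number of rows. We maintain, after $t$ queries,

$$B^\top B=A_t+B_t^\top B_t,$$

where $A_t$ is known. Given the past, $B_t$ has $L'-t$ independent standard Gaussian rows in $\{v_1,\dots,v_t\}^\perp$.

Rotate the rows so that $B_tv_{t+1}$ is a positive multiple of the first basis vector. The first row becomes $a=\chi v_{t+1}+\zeta$, where $\chi^2\sim\chi^2_{L'-t}$ and $\zeta$ is standard Gaussian in $\{v_1,\dots,v_{t+1}\}^\perp$. The other rows form $B_{t+1}$, and $\chi,\zeta,B_{t+1}$ are independent. The answer is $A_tv_{t+1}+\chi a$, and $A_{t+1}=A_t+aa^\top$.

The transcript therefore depends on $L'$ only through $q$ independent chi-square variables. The log-gamma function has second derivative at most $2/u$ at $u\ge1$, which gives $\mathrm{KL}(\chi_k^2\,\|\,\chi_{k+j}^2)\le j^2/(2k)$ for $k\ge2$. The total divergence is at most $qj^2/L$. Apply Pinsker's inequality. ∎

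*The instance.* Set $L=410^2R\le d-1$, $\alpha=1/(10L)$ and $\nu=\alpha/(384\sqrt L)$. Unused coordinates are zero. Draw an $L\times L$ standard Gaussian matrix $G$ and let $W=G^\top G$. Each interaction draws $(y,z)\sim\mathcal N(0,I_{1+L})$ and has context

$$x=\alpha(\nu ye_1+G^\top z).$$

Arm 1 has feature $(2^{-1/2},x)$ and reward $1/2+y$. The other arms have feature $(2^{-1/2},-x)$ and reward $1/2-y$.

Let $\tau=(W^{-1})_{11}$. Then $X=\mathbb E[y\mid x]=\langle\theta,x\rangle$ with

$$\theta=\frac\nu\alpha\cdot\frac{W^{-1}e_1}{1+\nu^2\tau},$$

so $\omega^*=(2^{-1/2},\theta)$. Maximizing the squared correlation of $y$ with $\langle v,x\rangle$ over $v\in V$ gives

$$s_V^2=\frac{\nu^2\tau_V}{1+\nu^2\tau_V},\qquad\tau_V:=\sup_{v\in V\setminus\{0\}}\frac{\langle e_1,v\rangle^2}{\|Gv\|^2}\le\tau .\tag{5}$$

Likewise $s^2=\nu^2\tau/(1+\nu^2\tau)$.

Call $G$ *valid* if $\|G\|\le3\sqrt L$, $\|G^{-1}\|\le24\sqrt L$ and $1\le\tau\le64$. The quantity $1/\tau$ is the squared distance from the first column of $G$ to the span of the others, so $1/\tau\sim\chi_1^2$. Hence $G$ is valid with probability at least $0.48$.

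For valid $G$, we have $\|\theta\|\le(\nu/\alpha)\|G^{-1}\|\sqrt\tau\le1/2$. Also $\|x\|\le2^{-1/2}$ whenever $\|(y,z)\|\le2\sqrt L$. The exceptional set $\{\|x\|>2^{-1/2}\}$ thus has probability at most $e^{-L/8}\le10^{-5}/N$, and the truncated instance lies in $\mathcal U$.

*The broadcasts explain little.* Let $Z$ have rows $z_i^\top$ and let $B=[\,G\ \ Z^\top]$. Given the $y_i$ and the seed, the Gaussian run can be generated from the products $ZGv$ and $G^\top Z^\top g$, one of each per round. These are supplied by $2R$ queries to $B^\top B$. The same queries reveal $Wv$ for each broadcast $v$, so they determine $\tau_V$.

Run this procedure on a matrix $B$ with $L+41$ rows. There $\tau_V\le(W^{-1})_{11}\sim1/\chi^2_{42}$, which has mean $1/40$. So $\tau_V\le1/4$ with probability at least $0.9$. By Lemma D.2, the same event has probability at least $0.8$ with $L$ rows.

In the truncated run, $G$ is therefore valid and $\tau_V\le1/4$ with probability at least $0.27$. On this event, (5) gives $s_V^2\le s^2/2$ and $s\ge\nu/2=\Omega(R^{-3/2})$. Apply Lemma D.1. ∎

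### D.3 Proof of Theorem 5.2

Set

$$D=d-1,\quad L=2R,\quad n=\lceil\Gamma\rceil,\quad\alpha^2=\frac K4,\quad\beta^2=\frac4\kappa,\quad\sigma=\frac1{3\beta\sqrt n}.$$

**Step 1: the spectrum.** Define $A\in\mathbb R^{L\times L}$ by $(Ay)_j=(y_j-y_{j-1})/2$, with $y_0=0$. The matrix $J=A^\top A$ is tridiagonal and satisfies $0\prec J\preceq I$.

For $y^*=(1,2,\dots,L)$, every entry of $Ay^*$ is $1/2$, and $Jy^*=e_L/4$. Let $p$ be any polynomial of degree at most $R$ with $p(0)=1$. Then $p(J)y^*$ agrees with $y^*$ in its first $R$ coordinates, so $\|p(J)y^*\|_J^2\ge\frac12\|y^*\|_J^2$. Also $\|y^*\|_J^2=L/4$ and $L^3/3\le\|y^*\|^2\le L^3$.

Let $\lambda_1,\dots,\lambda_L$ be the eigenvalues of $J$. Let $c_k$ be the coordinates of $y^*/\|y^*\|$ in a corresponding orthonormal eigenbasis. Choose orthogonal subspaces $H_1,\dots,H_L$ of $\mathbb R^D$ with dimensions

$$d_k=\lceil Dc_k^2/4\rceil+192R .$$

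They fit because $d\ge CR^2$. Let $H_0$ be their orthogonal complement, and let $P_k$ project onto $H_k$.

Put $\Sigma=\sum_{k\ge1}\lambda_kP_k$. Fix $\theta=\sum_{k\ge1}\theta_k$ with $\theta_k\in H_k$ and $\|\theta_k\|^2=\sigma^2Dc_k^2/4\le\sigma^2d_k$. For every $p$ as above,

$$\sum_{k\ge1}\lambda_kp(\lambda_k)^2\|\theta_k\|^2\ge\tfrac12\|\theta\|_\Sigma^2,\qquad\frac{\sigma^2D}{16L^2}\le\|\theta\|_\Sigma^2\le\frac{3\sigma^2D}{16L^2}.\tag{6}$$

**Step 2: the instance.** Draw a uniformly random orthogonal matrix $U$ and set $\omega^*=(1/2,U\theta)$. Each interaction draws independent $z,\psi\sim\mathcal N(0,I_D)$ and sets $x=\alpha U\Sigma^{1/2}z$. Two tied arms have features $(1,\pm x)$. The other $K-2$ arms are probes with feature $(1/2,\beta\psi)$. Rewards have standard Gaussian noise.

Here $X=\langle U\theta,x\rangle$ and $s=\alpha\|\theta\|_\Sigma$. By (6),

$$\Gamma/(200N)\le s\le\Gamma/N .$$

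A context is exceptional if $\|x\|^2>KD/2$, $\|\psi\|^2>2D$, $|X|>1/2$, or $\beta|\langle U\theta,\psi\rangle|>1/8$. The variance of $\beta\langle U\theta,\psi\rangle$ is $D/(36n)$. The hypotheses on $d$ and $\Gamma$ therefore make the exceptional probability at most $10^{-5}/N$.

After truncation, all means lie in $[0,1]$ and $\|\phi\|^2\le Kd$. By symmetry, the second-moment matrix under uniform arms is block diagonal, and its first entry lies in $[1/4,1]$. Its other block is at most $(2\alpha^2/K+\beta^2)I\preceq I$. By Cauchy–Schwarz, truncation removes less than a quarter of the variance of $\psi$ in any direction. That block is thus at least $\frac{K-2}K\cdot\frac34\beta^2I\succeq I/\kappa$. So the instance lies in $\mathcal C_\kappa$ for every $U$.

**Step 3: $n$ probes reduce to one noisy copy of $\theta$.** Consider the Gaussian run, stopped when the design selects its $(n+1)$-th probe. We generate this run in a different way.

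Draw an $n\times D$ standard Gaussian matrix $\tilde\Psi$ with rows $\tilde\psi_j^\top$. Let $\tilde y$ be $\beta\tilde\Psi U\theta$ plus standard Gaussian noise. At interaction $i$, let $P$ project onto the span of the broadcasts so far. Draw $\psi_i'\sim\mathcal N(0,I_D)$ and use it to compute the predictions on the probes. If the design does not probe, set $\psi_i=\psi_i'$. If it makes its $j$-th probe, set

$$\psi_i=P\psi_i'+(I-P)\tilde\psi_j,\qquad r_i=\tfrac14+\tilde y_j+\beta\langle PU\theta,\psi_i'-\tilde\psi_j\rangle .$$

The decision depends on $\psi_i'$ only through $P\psi_i'$, and row $j$ and its noise have not been used before. The joint law of $U$ and the run is therefore unchanged.

Since $n\ge D$, we have $\sigma\beta\|\tilde\Psi\|\le1$ except with probability $e^{-n/2}$. If this fails, we abort the simulation. Otherwise we generate $\tilde y$, with the correct conditional law, as

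$$\tilde y=\beta\tilde\Psi Uh+(I-\sigma^2\beta^2\tilde\Psi\tilde\Psi^\top)^{1/2}\zeta,\qquad h=\theta+\sigma\xi_0,$$

where $\xi_0$ and $\zeta$ are independent standard Gaussian vectors.

Let $Z$ have rows $z_i^\top$. The stopped run is now generated from randomness independent of $(U,Z)$ and from the following products. First come $Uh$ and $Z\Sigma^{1/2}\theta$. Then, for round $t$ with broadcast $v_t$, come

$$u_t=U^\top v_t,\qquad Z\Sigma^{1/2}u_t,\qquad Z^\top g_t,\qquad Uw_t\ \text{ with }\ w_t=\Sigma^{1/2}Z^\top g_t .$$

Here $g_t\in\mathbb R^N$ lists the differences between the coefficients of the two tied arms. The vector $PU\theta$ is available because $\langle v_t,U\theta\rangle=\langle u_t,\theta\rangle$. Unused rounds are padded with zero vectors.

**Step 4: where the broadcasts lie.** We use the standard conditioning rules for adaptive products with Gaussian and uniformly random orthogonal matrices (Bayati and Montanari, 2011; Rangan et al., 2019). Given the auxiliary randomness and the products revealed so far:

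- $U$ and $Z$ are independent.
- $U$ is uniform among the orthogonal matrices that agree with it on the span $S$ of $h$ and the vectors $u_t,w_t$ whose images are known.
- $(I-\Pi')Z(I-\Pi)$ has the law it would have for a fresh Gaussian $Z$. Here $\Pi$ and $\Pi'$ project onto the spans of the vectors already multiplied by $Z$ and by $Z^\top$.

The component of $u_t$ orthogonal to $S$ is therefore a known multiple of a uniform direction in $S^\perp$. Giving that direction an independent chi-distributed length and an independent Gaussian component in $S$ produces a standard Gaussian vector $\xi_{2t-1}$, independent of the past, such that

$$u_t\in\operatorname{span}\{h,\ u_{<t},\ w_{<t},\ \xi_{2t-1}\}.\tag{7}$$

Next, decompose

$$Z^\top g_t=Z^\top\Pi'g_t+\Pi Z^\top(I-\Pi')g_t+(I-\Pi)Z^\top(I-\Pi')g_t .$$

The first term is a combination of earlier answers. The second lies in the range of $\Pi$, which is $\Sigma^{1/2}\operatorname{span}\{\theta,u_{\le t}\}$. The third equals $\|(I-\Pi')g_t\|(I-\Pi)\xi_{2t}$ for a standard Gaussian $\xi_{2t}$ independent of the past. Hence

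$$w_t\in\operatorname{span}\{w_{<t},\ \Sigma\theta,\ \Sigma u_{\le t},\ \Sigma^{1/2}\xi_{2t}\}.\tag{8}$$

The vectors $\xi_0,\dots,\xi_{2R}$ are independent standard Gaussians. Define

$$\mathcal W_k=\operatorname{span}\{P_kh,P_k\xi_1,\dots,P_k\xi_{2R}\},\qquad\mathcal K_t=\operatorname{span}\{\Sigma\theta,\dots,\Sigma^t\theta\}+\bigoplus_{k=0}^L\mathcal W_k .$$

The direct sum contains $h,\xi_1,\dots,\xi_{2R}$ and is invariant under $\Sigma^{1/2}$. Induction on (7) and (8) gives $u_t\in\mathcal K_{t-1}$ and $w_t\in\mathcal K_t$.

**Step 5: this space is far from $\theta$.** Fix $k\ge1$ with $\theta_k\ne0$. Let $e=\theta_k/\|\theta_k\|$, and let $\Xi$ be the $d_k\times(2R+1)$ Gaussian matrix with columns $P_k\xi_0,\dots,P_k\xi_{2R}$. Since $2R+1\le d_k/64$, the singular value bounds with deviation $\sqrt{d_k}/4$ show that, except with probability $2e^{-d_k/32}$,

$$\|\Xi^\top e\|\le\tfrac12\sqrt{d_k},\qquad\|(I-ee^\top)\Xi a\|\ge\tfrac12\sqrt{d_k}\,\|a\|\quad\text{for all }a .$$

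Every element of $\mathcal W_k$ has the form $\Xi a+a_0\theta_k/\sigma$. Because $\|\theta_k\|\le\sigma\sqrt{d_k}$, its component along $e$ has length at most $\frac32\sqrt{d_k}\|a\|$. This is at most three times the length of its orthogonal component. Thus

$$\operatorname{dist}^2(\theta_k,\mathcal W_k)\ge\|\theta_k\|^2/10 .$$

By a union bound, this holds for all $k$ except with probability $4Re^{-6R}\le0.01$.

For $u\in\mathcal K_R$, we can write $\theta-u=p(\Sigma)\theta-w$, where $p$ has degree at most $R$, $p(0)=1$ and $w\in\bigoplus_k\mathcal W_k$. By (6),

$$\|\theta-u\|_\Sigma^2\ge\frac1{10}\sum_{k\ge1}\lambda_kp(\lambda_k)^2\|\theta_k\|^2\ge\frac1{20}\|\theta\|_\Sigma^2 .$$

So the span $V$ of the broadcasts in the stopped run satisfies $s_V^2\le0.95s^2$.

**Step 6: regret.** Each probe in the truncated run costs at least $1/8$. If the design makes more than $n$ probes with probability at least $1/2$, its regret averaged over $U$ is at least $n/16$.

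Otherwise, with probability at least $1/2-10^{-5}-e^{-n/2}-0.01\ge0.4$, the run is never stopped and $s_V^2\le0.95s^2$. Lemma D.1 then gives regret $\Omega(Ns)=\Omega(\Gamma)$. ∎

### D.4 Proofs of Lemma 5.3 and Corollary 5.4

*Proof of Lemma 5.3.* Let $D=d-1$ and $\delta=\frac12\sqrt{D/N}$. Draw $b\in\{\pm1\}^D$ uniformly. A context is a uniform pair $(j,\varepsilon)\in[D]\times\{\pm1\}$. Arm 1 has feature $(c,\varepsilon c'e_j)$ and mean $1/2+\varepsilon b_j\delta$. The other arms have feature $(c,-\varepsilon c'e_j)$ and mean $1/2-\varepsilon b_j\delta$. The noise is standard Gaussian.

With $(c,c')=(1,\sqrt D)$, the instance lies in $\mathcal C_1$. With $c=c'=2^{-1/2}$, it lies in $\mathcal U$ whenever $D^2\le N$.

Flipping $b_j$ changes the law of any history by KL divergence at most $(N/D)\cdot2\delta^2=1/2$. By Pinsker's inequality, each action is suboptimal with probability at least $1/4$. The average regret is at least $N\delta/2=\sqrt{DN}/4$. ∎

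*Proof of Corollary 5.4.* The condition $M\le dT$ is equivalent to $M\le\sqrt{dN}$. Part 1 follows from Corollary 4.2, Theorem 5.1 and Lemma 5.3.

In part 2, the assumption on $N$ gives $\kappa^2d\log^2N\le\sqrt{dN}$, so Corollary 4.3 gives the upper bound. If $\Gamma\le\sqrt{dN}$, Lemma 5.3 gives the lower bound. Otherwise $\sqrt{dN}<\Gamma\le N(Kd/N)^{1/3}$. The assumptions on $N$ and $R$ then imply the hypotheses of Theorem 5.2, which gives the lower bound. ∎
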